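# Exact Feature Counts for Kernel Regression using Effective Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective dimension $D_\lambda$ of a kernel is commonly read as the number of parameters that kernel regression really uses. We show that this reading is exact, provided that the features are random. Consider a linear space that is chosen without the outputs and must compete with the unit ball of the kernel up to excess risk $\lambda$, whatever the regression function is. The smallest expected dimension of such a space equals $D_\lambda$. Moreover, $\lceil D_\lambda\rceil+2$ independent paths of the associated Gaussian process suffice, for every input distribution and every scale, and the same guarantee extends to all smooth losses. Fixed features, including the leading eigenfunctions, can require order $D_\lambda^2$ dimensions. For an arbitrary bounded class of functions, the optimal dimension is the infimum of the effective dimensions of kernels whose unit balls contain the class. The main tool is an exact density formula. It shows that the Marchenko–Pastur approximation of a Gaussian projection becomes a two-sided operator inequality, for every covariance, when the sample size is changed by two.

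## 1 Introduction

A kernel method searches an infinite dimensional space, yet it generalizes as if it had a modest number of parameters. Zhang (2005) explained this through the effective dimension $D_\lambda=\sum_j\lambda_j/(\lambda_j+\lambda)$, where the $\lambda_j$ are the eigenvalues of the kernel under the input distribution. He bounded the excess risk over a bounded convex class by order $\lambda+D_\lambda/n$, without assuming that the regression function belongs to the class. He concluded that a kernel method can do no more than regression in a suitable space of dimension about $D_\lambda$, which is $O(\sqrt n)$ at the optimal scale, and he proposed the leading eigenfunctions as a basis.

The bound itself does not produce such a space. Nor does it single out $D_\lambda$ among the many spectral quantities that have the same order in standard examples. This paper settles both points.

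We show that the proposed basis fails. In the worst case, every fixed space needs order $n$ dimensions to retain the rate $1/\sqrt n$. The conclusion is nevertheless correct for random spaces, and it holds with no constant factor. The least expected dimension is exactly $D_\lambda$, and the probability of success has a sharp threshold there. A construction that ignores the input distribution comes within an additive constant of the optimum.

The equivalence also runs in the other direction. Any random linear space that competes with a bounded class of functions gives rise to a kernel of essentially the same effective dimension whose unit ball contains the class. On a countable input space, a single kernel serves all input distributions. In the worst case over distributions, knowing the distribution therefore saves at most three features.

The number of random features needed in kernel learning has been studied since Rahimi and Recht (2008). Bach (2017) showed that order $D_\lambda\log D_\lambda$ features, sampled in a way that depends on the input distribution, approximate the unit ball with squared error $O(\lambda)$. He gave lower bounds that match up to logarithmic factors for regular spectra. Rudi and Rosasco (2017) obtained optimal learning rates when the risk has a minimizer in the kernel space. Maillard and Munos (2012) used Gaussian process features. Yang et al. (2017) showed that Gaussian sketches whose size is a constant multiple of a related dimension suffice in well-specified fixed design. Wang (2026) and Wang and Wang (2026) allow targets outside the kernel space under source conditions.

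These results control the approximation error up to a constant factor, as do the comparisons between principal components and ridge regression in Dhillon et al. (2013) and Dicker et al. (2017). Such control does not give an excess risk bound when the approximation error is large. Our notion of dimension requires the factor to be one. It is an agnostic version of the probabilistic dimension complexity of Kamath et al. (2020).

It is also known that a Gaussian projection behaves approximately like ridge regression. This is a form of the law of Marchenko and Pastur (1967), and Jacot et al. (2020) developed it for random features. Dereziński et al. (2020b) proved a multiplicative approximation when the stable rank exceeds the sketch size; see also Dereziński and Rebrova (2024). Cheng and Montanari (2024) and Defilippis et al. (2024) proved dimension-free approximations, with error terms that depend on the spectrum. For determinantal sampling the relation is an identity (Dereziński et al., 2020a), but this sampling requires the input distribution. Our inequality for Gaussian projections has no error term and no condition on the spectrum. To our knowledge, both the inequality and the density formula behind it are new.

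Section 2 sets up the problem. Section 3 compares fixed and random projections by direct computation. Section 4 contains the main results, and Section 5 works out examples. We conclude in Section 6. Two limiting arguments are given in Appendix A.

## 2 Kernel Regression in a Random Subspace

Let $(x,y)$ be drawn from a distribution with input marginal $\mu$. The risk of a predictor $p$ under a loss $\phi$ is $L(p)=E_{x,y}\phi(p(x),y)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$, and $|\cdot|$ for the Euclidean norm.

Unless stated otherwise, $\phi(p,y)=(p-y)^2$ and $Ey^2<\infty$. In this case $L(p)$ equals $\|p-f\|^2$ plus a constant, where $f(x)=E[y\mid x]$ is the *target*. Every $f\in L_2(\mu)$ is a possible target.

Let $K$ be a measurable positive kernel with a separable reproducing kernel Hilbert space $H$, and let $B_K$ be the unit ball of $H$. We always assume that $E_xK(x,x)<\infty$. The integral operator $T$ of $K$ on $L_2(\mu)$ then has finite trace. Denote its positive eigenvalues by $\lambda_1\ge\lambda_2\ge\cdots$ and the corresponding orthonormal eigenfunctions by $e_j$. As a subset of $L_2(\mu)$, the ball $B_K$ consists of the sums $\sum_jp_je_j$ with $\sum_jp_j^2/\lambda_j\le1$.

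For $\lambda>0$, define
$$A_\lambda=T(T+\lambda I)^{-1},\qquad D_\lambda=D_\lambda(K,\mu)=\mathrm{tr}\,A_\lambda .$$
We use the same notation for any positive operator $T$ of finite trace. Minimizing in each coordinate gives the ridge identity
$$\min_{p\in H}\left[\|p-f\|^2+\lambda\|p\|_H^2\right]=\|f\|^2-\langle f,A_\lambda f\rangle , \tag{1}$$
with minimizer $p=A_\lambda f$.

We would like to replace $H$ by a finite dimensional space $V$. This space may be random, and its law may depend on $\mu$, but not on the target. The model includes random features, as well as Nyström and principal component spaces built from unlabeled inputs. We use $E$ and $\Pr$ for the randomness of $V$.

**Definition 2.1** *A random finite dimensional space $V\subset L_2(\mu)$ is $\epsilon$-competitive with a class $C$ under $\mu$ if, for the least squares loss and every target,*
$$E\inf_{v\in V}L(v)\le\inf_{p\in C}L(p)+\epsilon . \tag{2}$$
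*The infimum of $E\dim V$ over such spaces is denoted by $\dim_\epsilon(C,\mu)$.*

**Definition 2.2** *Let $\{\psi_k\}$ be an orthonormal basis of $H$, and let $z_{ik}$ be independent standard normal variables. The Gaussian features of $K$ are $g_i(x)=\sum_kz_{ik}\psi_k(x)$. We write $V_m$ for the span of $g_1,\dots,g_m$.*

The Gaussian features are defined without reference to $\mu$. For each $\mu$ as above, they are independent centered Gaussian elements of $L_2(\mu)$ with covariance operator $T$.

We shall prove that $\dim_\epsilon(B_K,\mu)=D_\epsilon$, and that $V_m$ is $\epsilon$-competitive with $B_K$ as soon as $m\ge D_\epsilon+2$. For the ball of radius $R$, the scale $\epsilon$ is replaced by $\epsilon/R^2$.

## 3 Fixed and random projections in the signal reconstruction problem

Suppose that a signal $f$ is reconstructed by its orthogonal projection $P_Vf$ onto $V$. Let $\bar P=EP_V$. Then $0\preceq\bar P\preceq I$, and
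$$E\|f-P_Vf\|^2=\|f\|^2-\langle f,\bar Pf\rangle,\qquad \mathrm{tr}\,\bar P=E\dim V . \tag{3}$$
Thus (2) holds for all targets if and only if
$$2\langle f,p\rangle-\langle f,\bar Pf\rangle\le\|p\|^2+\epsilon\qquad(f\in L_2(\mu),\ p\in C). \tag{4}$$

Comparing (1) and (3), we see that $\bar P\succeq A_\epsilon$ suffices when $C\subset B_K$. This is easy to arrange if the eigenfunctions are known. Keep each $e_j$ independently with probability $\lambda_j/(\lambda_j+\epsilon)$, as in the spectral construction of a determinantal process. The span of the retained functions has $\bar P=A_\epsilon$. Hence
$$\dim_\epsilon(C,\mu)\le D_\epsilon(K,\mu)\qquad\text{whenever }C\subset B_K. \tag{5}$$

It may seem better to keep the leading eigenfunctions. The next result shows that this can be much worse.

**Proposition 3.1** *Let $b\ge\sqrt{\lambda_{m+1}}>0$. Every fixed space $V$ of dimension $m$ satisfies*
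$$\sup_{\|f\|\le b}\Big[\inf_{v\in V}L(v)-\inf_{p\in B_K}L(p)\Big]\ge2b\sqrt{\lambda_{m+1}}-\lambda_{m+1}.$$
*Equality holds for the span of $e_1,\dots,e_m$.*

**Proof** Choose $f\perp V$ of norm $b$ in the span of $e_1,\dots,e_{m+1}$. The best predictor in $V$ is zero. The predictor $p=\sqrt{\lambda_{m+1}}f/b$ belongs to $B_K$ and improves on zero by the stated amount.

Now let $V$ be the span of $e_1,\dots,e_m$, and let $a=\|f-P_Vf\|\le b$. Every element of $B_K$ is within $\sqrt{\lambda_{m+1}}$ of $V$. The difference of risks is therefore at most $a^2-(a-\sqrt{\lambda_{m+1}})_+^2$, which is increasing in $a$. □

A fixed space must thus have one dimension for each eigenvalue above roughly $\epsilon^2/(4b^2)$. A random space can keep a direction with $\lambda_j\ll\epsilon$ only occasionally. When it does, it fits that direction fully, and the gain compensates on average for the omissions.

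The lower bound also holds for deterministic nonlinear models whose $m$ parameters depend continuously on $f$. As in DeVore et al. (1989), the Borsuk–Ulam theorem gives targets $f$ and $-f$, on the sphere used above, with the same parameters. The common predictor is no better than zero for one of them.

## 4 Complexity of Linear Representations

We first show that Gaussian features reproduce the operator $A_\lambda$ without any knowledge of the eigenfunctions. We then derive approximation bounds and their converses.

### 4.1 An exact density

Removing one coordinate from a Gaussian projection produces a random regularization parameter $r$. The following lemma shows that the effective dimension appears exactly in the logarithmic derivative of its density.

**Lemma 4.1** *Let $T$ be a positive definite $N\times N$ matrix, and let $1\le m\le N$. Let $W$ be the Gram matrix of independent vectors $g_1,\dots,g_m\sim N(0,T)$. Let $z\sim N(0,I_m)$ be independent of $W$, and put $r=1/(z^TW^{-1}z)$. Then $r$ has a density $\rho(t)/t$ on $(0,\infty)$, where $\rho$ is positive and continuously differentiable, and*
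$$\frac{2t\rho'(t)}{\rho(t)}=D_t-(m-1)-\theta(t),\qquad 0\le\theta(t)\le1 . \tag{6}$$

**Proof** We write $\propto$ for equality up to a positive factor that does not depend on $t$.

Given $W$, substitute $z=Wa$, and then $a=\omega\,(t\,\omega^TW\omega)^{-1/2}$ with $|\omega|=1$ and $t>0$. In these coordinates $r=t$, and
$$dz=\det W\,(t\,\omega^TW\omega)^{-m/2}\,\frac{dt}{2t}\,d\omega .$$
The law of $W$ is invariant under orthogonal conjugation. After taking expectations, we may therefore replace $\omega$ by the first coordinate vector.

Put $u=g_1/|g_1|$ and $\Pi=I-uu^T$. Then
$$|z|^2=\frac1t\Big(|g_1|^2+\sum_{i\ge2}(u^Tg_i)^2\Big),\qquad \det W=|g_1|^2\det W',$$
where $W'$ is the Gram matrix of $\Pi g_2,\dots,\Pi g_m$. It follows that
$$\rho(t)\propto t^{-m/2}\,E\Big[|g_1|^{2-m}e^{-|g_1|^2/(2t)}\,\det W'\prod_{i\ge2}e^{-(u^Tg_i)^2/(2t)}\Big]. \tag{7}$$

Condition on $g_1$. Each factor in the product changes the law $N(0,T)$ into $(1+u^TTu/t)^{-1/2}$ times the law $N(0,T')$, where $T'=(T^{-1}+uu^T/t)^{-1}$. Under the new law, the Cauchy–Binet formula shows that $E\det W'$ is $(m-1)!$ times the coefficient of $s^{m-1}$ in $\det(I+s\Pi T'\Pi)$.

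Let $h=(I+T/t)^{1/2}g_1$. For $s\ge0$, the matrix determinant lemma gives
$$\begin{aligned}
\det(I+s\Pi T'\Pi)&=\frac{\det\big(T^{-1}+sI+(1/t-s)uu^T\big)}{\det(T^{-1}+uu^T/t)}\\
&=\det(I+sT)\,\frac{u^T(I+T/t)(I+sT)^{-1}u}{u^T(I+T/t)u}\\
&=\det(I+sT)\,\frac{h^T(I+sT)^{-1}h}{|h|^2}.
\end{aligned}$$
As a function of $h$, the last expression does not involve $t$. Let $w(h)$ be its coefficient of $s^{m-1}$. This coefficient is bounded, and it is positive because $\Pi T'\Pi$ has rank $N-1\ge m-1$.

The remaining exponential in (7) changes the law of $g_1$ into $\det(I+T/t)^{-1/2}$ times $N(0,T(I+T/t)^{-1})$. Under this law $h\sim N(0,T)$, which again does not involve $t$. Finally,
$$1+u^TTu/t=|h|^2/|g_1|^2,\qquad |g_1|^2=t\,h^T(T+tI)^{-1}h .$$
Substituting into (7), we obtain
$$\rho(t)\propto t^{-(m-1)/2}\det(I+T/t)^{-1/2}\;E_{h\sim N(0,T)}\Big[\frac{w(h)}{|h|^{m-1}}\sqrt{h^T(T+tI)^{-1}h}\Big]. \tag{8}$$
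The integrand is at most a constant times $|h|^{2-m}$, which is integrable since $N\ge m$.

Apply $2t\,\partial_t\log$ to (8). The first factor contributes $-(m-1)$, and the second contributes $D_t$. For each $h$, the square root contributes
$$-\frac{t\,h^T(T+tI)^{-2}h}{h^T(T+tI)^{-1}h}\in[-1,0].$$
This bound justifies differentiation under the expectation. The third factor thus contributes a weighted average of numbers in $[-1,0]$. □

The density $\rho(e^x)$ of $\log r$ is integrable and, by (6), has an integrable derivative. It therefore vanishes at $\pm\infty$. Integration by parts gives
$$E\big[F(r)\,(D_r-m+1-\theta(r))+2rF'(r)\big]=0 \tag{9}$$
for every continuously differentiable $F$ such that $F(t)$ and $tF'(t)$ are bounded.

### 4.2 Gaussian projections and ridge regression

**Theorem 4.1** *Let $T$ be a positive operator of finite trace on a separable Hilbert space. Let $P$ be the orthogonal projection onto the span of $m$ independent $N(0,T)$ vectors.*

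*(a) If $m\ge D_\lambda+2$, then $EP\succeq A_\lambda$. If $m\le D_\lambda-2$, then $EP\preceq A_\lambda$.*

*(b) If $m\ge D_\lambda+1$, then for every vector $f$,*
$$\Pr\big(\|Pf\|^2<\langle f,A_\lambda f\rangle\big)\le\exp\Big(-\tfrac12\big(\sqrt{m-1}-\sqrt{D_\lambda}\big)^2\Big).$$

**Proof** We treat finite rank here; infinite rank is handled in Appendix A.1. Restrict to the range of $T$, and write $T=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$. If $N\le m$, then $P=I$ and there is nothing to prove. We assume that $N>m\ge1$.

The Gaussian vectors are the columns of $T^{1/2}Z$, where $Z$ is an $N\times m$ standard Gaussian matrix with rows $z_j^T$. Their Gram matrix is $W=\sum_j\lambda_jz_jz_j^T$.

(a) Changing the sign of one row does not change the law of $Z$, so $EP$ is diagonal. Fix $j$, and put $a(t)=\lambda_j/(\lambda_j+t)$. The Sherman–Morrison formula gives
$$P_{jj}=\lambda_jz_j^TW^{-1}z_j=a(r),\qquad \frac1r=z_j^T\big(W-\lambda_jz_jz_j^T\big)^{-1}z_j .$$
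Lemma 4.1 applies to $r$, with the $j$-th coordinate of $T$ removed. The effective dimension of the reduced matrix is $D_t-a(t)$.

We have $ta'(t)=-a(t)(1-a(t))$. Apply (9) to the reduced matrix, first with $F=1-a$ and then with $F=a$. Writing $a$ for $a(r)$ and using $0\le\theta\le1$, we obtain
$$\begin{aligned}
E[(1-a)(D_r+a)]&\ge(m-1)\,E[1-a],\\
E[a\,(D_r+a)]&\le(m+2)\,E[a].
\end{aligned} \tag{10}$$

We now regard $D_r$ as a function of $a\in(0,1)$. Since $r=\lambda_j(1-a)/a$,
$$(1-a)D_r=\sum_i\frac{\lambda_i}{\lambda_i/(1-a)+\lambda_j/a},\qquad aD_r=\sum_i\frac{\lambda_ia^2}{\lambda_ia+\lambda_j(1-a)} .$$
Each term of the first sum is a multiple of a weighted harmonic mean of $a$ and $1-a$, so it is concave. Each term of the second sum is a square divided by a positive affine function, so it is convex. Also, $a(1-a)$ is concave and $a^2$ is convex.

Define $t_j$ by $a(t_j)=EP_{jj}$. Jensen's inequality in (10) yields
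$$m-1\le D_{t_j}+a(t_j)\le m+2 .$$
Hence $m-2<D_{t_j}<m+2$. If $D_\lambda\le m-2$, then $t_j<\lambda$, and so $EP_{jj}>\lambda_j/(\lambda_j+\lambda)$. If $D_\lambda\ge m+2$, both inequalities are reversed.

(b) We may assume that $f\ne0$ and $k:=m-1>D_\lambda$. Put $c=\langle f,A_\lambda f\rangle$ and $v=T^{1/2}f/\sqrt c$. The quantity $\|Pf\|^2$ is the maximum of $\langle f,g\rangle^2/\|g\|^2$ over nonzero $g$ in the span. Therefore $\|Pf\|^2<c$ if and only if
$$Z^T(T-vv^T)Z\succ0 .$$
Since $v^T(T+\lambda I)^{-1}v=1$, the matrix $T-vv^T$ has the eigenvalue $-\lambda$. By interlacing, its other eigenvalues satisfy $0<\lambda_j'\le\lambda_j$ for $j<N$. Let $z\sim N(0,I_m)$ be independent of $Z$. Rotation invariance gives
$$\Pr(\|Pf\|^2<c)=\Pr\Big(\sum_{j<N}\lambda_j'z_jz_j^T\succ\lambda zz^T\Big)\le\Pr(W\succ\lambda zz^T)=\Pr(r>\lambda),$$
where $r$ is now the variable of Lemma 4.1 for the full matrix $T$.

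Let $q(x)=\rho(\lambda e^{-x})$ be the density of $\log(\lambda/r)$. By (6),
$$(\log q)'(x)\ge\tfrac12\big(k-D_{\lambda e^{-x}}\big).$$
For $x\le0$ we have $D_{\lambda e^{-x}}\le D_\lambda$. Thus $q(x)\le q(0)e^{(k-D_\lambda)x/2}$, and
$$\Pr(r>\lambda)\le\frac{2q(0)}{k-D_\lambda}.$$
For $x\ge0$ we have $D_{\lambda e^{-x}}\le e^xD_\lambda$. Thus $q(x)\ge q(0)e^{\Psi(x)}$, where $\Psi(x)=\frac12\big(kx-D_\lambda(e^x-1)\big)$.

Let $x_*=\log(k/D_\lambda)$. On $[0,x_*]$ we have $0\le\Psi'\le(k-D_\lambda)/2$, and so
$$\Pr(r\le\lambda)\ge\frac{2q(0)}{k-D_\lambda}\int_0^{x_*}\Psi'e^{\Psi}\,dx\ge\big(e^{\Psi(x_*)}-1\big)\Pr(r>\lambda).$$
It follows that $\Pr(r>\lambda)\le e^{-\Psi(x_*)}$. Finally, $\log(k/D_\lambda)\ge2(1-\sqrt{D_\lambda/k})$ implies $2\Psi(x_*)\ge(\sqrt k-\sqrt{D_\lambda})^2$. □

The number 2 in the first assertion of (a) cannot be replaced by a number smaller than 1. To see this, take $m\ge3$, one eigenvalue $\lambda_1$, and $J$ further eigenvalues equal to $1/J$. As $J\to\infty$, the variable $r$ for the first coordinate converges in law to $1/\chi_m^2$. Letting $\lambda_1\to\infty$ then gives $t_1\to1/(m-2)$ and $D_{t_1}\to m-1$.

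### 4.3 Approximation and generalization bounds

We now allow any nonnegative loss, differentiable in its first variable, such that for some $c_u>0$,
$$\phi(q,y)\le\phi(p,y)+\phi_1'(p,y)(q-p)+c_u(q-p)^2 . \tag{11}$$
This is the upper half of the curvature condition in Zhang (2005). Convexity is not required. For least squares $c_u=1$, and for the logistic loss $c_u=1/8$.

**Theorem 4.2** *Consider any distribution of $(x,y)$ with $E_xK(x,x)<\infty$, and any nonnegative loss satisfying (11). Let*
$$L_\lambda=\inf_{p\in H}\big[L(p)+c_u\lambda\|p\|_H^2\big].$$
*If $m\ge D_\lambda+2$, then*
$$E\inf_{v\in V_m}L(v)\le L_\lambda .$$
*If $\tau>0$ and $m\ge1+(\sqrt{D_\lambda}+\sqrt{2\tau})^2$, then $\inf_{v\in V_m}L(v)\le L_\lambda$ with probability at least $1-e^{-\tau}$.*

**Proof** Fix $p\in H$ with $L(p)<\infty$. Minimizing the right side of (11) over $q$ and using $\phi\ge0$ gives $(\phi_1')^2\le4c_u\phi$. Therefore
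$$f(x)=p(x)-\frac1{2c_u}E\big[\phi_1'(p(x),y)\mid x\big]$$
belongs to $L_2(\mu)$. Completing the square in (11), we obtain for every $v\in L_2(\mu)$
$$L(v)\le L(p)+c_u\big(\|v-f\|^2-\|p-f\|^2\big).$$
Take $v=Pf$, where $P$ is the projection onto $V_m$. By (1),
$$\inf_{v\in V_m}L(v)\le L(p)+c_u\lambda\|p\|_H^2+c_u\big(\langle f,A_\lambda f\rangle-\|Pf\|^2\big).$$
Under the first condition on $m$, Theorem 4.1(a) shows that the last term has nonpositive mean. Under the second condition, Theorem 4.1(b) shows that it is nonpositive with probability at least $1-e^{-\tau}$.

Now let the value $L(p)+c_u\lambda\|p\|_H^2$ decrease to $L_\lambda$ along a sequence. The events that $\inf_{V_m}L$ is at most this value are nested, so the probability bound also passes to the limit. □

In particular, $V_m$ is $\epsilon$-competitive with $B_K$ under every $\mu$ for which $D_\epsilon\le m-2$.

Theorem 4.2 can be combined with any finite dimensional learning bound that does not restrict the coefficients. For example, let $g(x)\in R^m$ be a feature vector and $(x_i,y_i)$, $i\le n$, an independent sample. Put $S_x=g(x)g(x)^T+\sum_ig(x_i)g(x_i)^T$, and define
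$$\hat p(x)=\big(1-g(x)^TS_x^+g(x)\big)\;g(x)^TS_x^+\sum_iy_ig(x_i),$$
where $S_x^+$ is the pseudoinverse. Forster and Warmuth (2002) showed that if $|y|\le b$, then the expected least squares risk of $\hat p$ exceeds that of the best linear function of $g$ by at most $2b^2m/n$. Applying this conditionally on the features gives the following bound.

**Corollary 4.1** *Assume that $|y|\le b$, and compute $\hat p$ from $m=\lceil D_\lambda\rceil+2$ Gaussian features. Then, in expectation over the features and the sample,*
$$E\,L(\hat p)\le\inf_{p\in H}\big[L(p)+\lambda\|p\|_H^2\big]+\frac{2b^2(D_\lambda+3)}{n}.$$

Thus the trade-off $\lambda+D_\lambda/n$ is attained with at most $D_\lambda+3$ features and no penalty term.

### 4.4 Lower bounds and arbitrary classes

The next theorem shows that no random space does better. It also shows that every competitive space comes from a kernel.

**Theorem 4.3** *Let $\epsilon>0$.*

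*(a) For every kernel, $\dim_\epsilon(B_K,\mu)=D_\epsilon(K,\mu)$.*

*(b) Let $\tau>0$, and let $V$ be any random space with $\dim V\le m<D_\epsilon-4\sqrt{\tau D_\epsilon}-2\tau$. Then there is a target for which*
$$\Pr\Big(\inf_{v\in V}L(v)\le\inf_{p\in B_K}L(p)+\epsilon\Big)\le2e^{-\tau}.$$

*(c) For every bounded set $C\subset L_2(\mu)$,*
$$\dim_\epsilon(C,\mu)=\inf\{D_\epsilon(K,\mu):\ C\subset B_K\},$$
*where the inclusion is understood in $L_2(\mu)$.*

**Proof** The upper bounds in (a) and (c) are given by (5).

(a) Apply (4) with
$$p=\sqrt{\lambda_j}\,e_j,\qquad f=\frac{\lambda_j+\epsilon}{\sqrt{\lambda_j}}\,e_j . \tag{12}$$
This gives $\langle e_j,\bar Pe_j\rangle\ge\lambda_j/(\lambda_j+\epsilon)$. Summing over $j$ yields $E\dim V\ge D_\epsilon$.

(b) We use Lemma 1 of Laurent and Massart (2000) in the following form. Let $X$ be a sum of independent $\chi_1^2$ variables with weights in $[0,1]$ and total weight $d$. Then each of the events $X>d+2\sqrt{\tau d}+2\tau$ and $X<d-2\sqrt{\tau d}$ has probability at most $e^{-\tau}$.

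Let $f=\sum_{j\le J}\xi_je_j$, where the $\xi_j$ are independent standard normal variables, independent of $V$. Given $V$, the variable $\|P_Vf\|^2$ is such a sum, with total weight at most $m$. The variable $\langle f,A_\epsilon f\rangle$ is also such a sum, and its total weight approaches $D_\epsilon$ as $J$ increases. For sufficiently large $J$, the assumption on $m$ implies
$$\Pr\big(\|P_Vf\|^2\ge\langle f,A_\epsilon f\rangle\big)\le2e^{-\tau}.$$
By Fubini's theorem, this also holds for some fixed $f\ne0$. Rescale $f$ so that the minimizer in (1), with $\lambda=\epsilon$, has unit norm in $H$. Then
$$\inf_{p\in B_K}\|p-f\|^2+\epsilon\le\|f\|^2-\langle f,A_\epsilon f\rangle ,$$
and the claim follows.

(c) Let $V$ be $\epsilon$-competitive with $C$, with $E\dim V<\infty$. Let $a_j\in(0,1]$ be the positive eigenvalues of $\bar P$, with orthonormal eigenfunctions $u_j$. Fix $p\in C$, and put $p_j=\langle p,u_j\rangle$.

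Taking $f$ in the null space of $\bar P$ in (4) shows that $p$ is orthogonal to that space. Taking $f=\sum_{j\le J}p_ju_j/a_j$ and letting $J$ increase gives
$$\sum_jp_j^2\,\frac{1-a_j}{a_j}\le\epsilon . \tag{13}$$
Let $R>0$ bound the norms of the elements of $C$, and let $\eta>0$. Define
$$\kappa_j=(1+\eta)\min\Big\{\frac{\epsilon a_j}{1-a_j},\ \frac{R^2}{\eta}\Big\},\qquad K(x,x')=\sum_j\kappa_ju_j(x)u_j(x'),$$
where the first entry of the minimum is infinite if $a_j=1$. Since $\sum_ja_j<\infty$, we have $\sum_j\kappa_j<\infty$. The kernel is therefore well defined after the $u_j$ are changed on a null set.

By (13), $\sum_jp_j^2/\kappa_j\le1$, so $C\subset B_K$. Moreover $\kappa_j/(\kappa_j+\epsilon)\le(1+\eta)a_j$, so $D_\epsilon(K,\mu)\le(1+\eta)E\dim V$. Let $\eta\to0$. □

### 4.5 Unknown input distributions

The kernel in Theorem 4.3(c) depends on $\mu$. We now remove this dependence. The reason this is possible is that the effective dimension is concave in the input distribution and convex in the *inverse* of the kernel.

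**Theorem 4.4** *Let $C$ be a uniformly bounded class on a countable input space, and suppose that $d=\sup_\mu\dim_\epsilon(C,\mu)$ is finite. For every $\eta>0$ there is a bounded kernel $K$ such that*
$$C\subset B_K\qquad\text{and}\qquad\sup_\mu D_\epsilon(K,\mu)\le d+\eta .$$
*Consequently, $\lfloor d\rfloor+3$ Gaussian features of one kernel are $\epsilon$-competitive with $C$ under every input distribution.*

**Proof** Suppose that the input space has $N$ points; the countable case is treated in Appendix A.2. Identify functions with vectors in $R^N$. Let $\mathcal Q$ be the convex set of positive definite matrices $Q$ with $p^TQp\le1$ for all $p\in C$. For $K=Q^{-1}$, this condition means that $C\subset B_K$. With $M=\mathrm{diag}(\mu)$,
$$D_\epsilon(Q^{-1},\mu)=\mathrm{tr}\big[M(M+\epsilon Q)^{-1}\big]=N-\epsilon\,\mathrm{tr}\big[Q(M+\epsilon Q)^{-1}\big].$$
Matrix inversion is operator convex. The first expression is therefore convex in $Q$, and the second is concave in $\mu$.

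Let $\Phi(\mu)=\inf_{Q\in\mathcal Q}D_\epsilon(Q^{-1},\mu)$. If $\mu$ has full support, then $\Phi(\mu)\le d$ by Theorem 4.3(c), since a small multiple of the identity can be added to a singular kernel. The function $\Phi$ is concave and nonnegative, so mixing with the uniform distribution extends this bound to all $\mu$.

For a continuous convex-concave function on a product of convex sets, one of which is compact, the infimum and supremum can be exchanged (Sion, 1958). Hence
$$\inf_{Q\in\mathcal Q}\ \sup_\mu D_\epsilon(Q^{-1},\mu)=\sup_\mu\Phi(\mu)\le d .$$
For the last assertion, choose $\eta$ with $d+\eta\le\lfloor d\rfloor+1$ and apply Theorem 4.2. □

Definition 2.1 allows arbitrarily large targets. If the outputs are bounded, then Gaussian features remain optimal in the same sense, at the price of doubling $\epsilon$.

**Corollary 4.2** *Let $C$ be a class of functions with values in $[-b,b]$ on a finite input space. Suppose that a random space $V$ with $E\dim V=d$ satisfies (2) for every distribution of $(x,y)$ with $|y|\le b$. Then $\lfloor d\rfloor+3$ Gaussian features of one kernel satisfy (2) for all these distributions, with $2\epsilon$ in place of $\epsilon$.*

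**Proof** Fix $p\in C$. Consider $E\,L(v)-L(p)$ as a function of a square integrable random vector $v\in V$ and of a distribution of $(x,y)$ with $y=\pm b$. It is convex and continuous in $v$, and linear in the distribution.

For each distribution, its infimum over $v$ is at most $\epsilon$. This follows from (2), by taking the minimum norm minimizer in $V$ and replacing it by zero when its norm is large. The maximum over distributions is coercive in $v$, so it attains its infimum. The minimax theorem thus gives one random $v\in V$ such that
$$E(v(x)-y)^2\le(p(x)-y)^2+\epsilon$$
for all $x$ and $y=\pm b$. The difference of the two sides is affine in $y$, so the inequality holds for all $|y|\le b$.

Put $\bar p=Ev$. Jensen's inequality gives $L(\bar p)\le L(p)+\epsilon$ whenever $|y|\le b$. Taking $y=p(x)$ shows that $|\bar p(x)|\le b+\sqrt\epsilon$ and that $v(x)$ has variance at most $\epsilon$. Hence $E(v(x)-y)^2\le(\bar p(x)-y)^2+\epsilon$ for *every* real $y$.

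Therefore $V$ is $\epsilon$-competitive with the bounded class $\{\bar p:p\in C\}$ under every $\mu$. Apply Theorem 4.4 to this class. □

## 5 Examples

The first two examples show that both the exact count and the failure of fixed features persist for outputs in $[-1,1]$.

### 5.1 Worst case number of features

If $K(x,x)\le1$, then $D_\epsilon\le1/\epsilon$. Hence $\lceil1/\epsilon\rceil+2$ Gaussian features are $\epsilon$-competitive with $B_K$ under all distributions. The order $1/\epsilon$ also follows from Maurey's sampling argument, as used in Barron (1993).

For the lower bounds, let $\epsilon\le1/5$ and $N=\lfloor1/(4\epsilon^2)\rfloor$, so that $N\ge6$ and $N\ge1/(5\epsilon^2)$. Take the identity kernel on $N$ equally likely points.

Every sign vector $\sigma$ is a unit eigenfunction with eigenvalue $1/N$. The corresponding target in (12) has absolute value $N^{-1/2}+\epsilon\sqrt N\le1$. Thus competitiveness for $|y|\le1$ already implies $\langle\sigma,\bar P\sigma\rangle\ge1/(1+\epsilon N)$. Averaging over $\sigma$ gives
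$$E\dim V\ge\frac{N}{1+\epsilon N}\ge\frac1\epsilon-5 .$$

Now let $V$ be fixed, with $\dim V\le N/2$. A vertex $f$ of the polytope $V^\perp\cap[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$. For this target, the best predictor in $V$ is zero. The predictor $f/|f|\in B_K$ improves on zero by
$$\frac{2|f|-1}{N}\ge\frac{\sqrt{2N}-1}{N}\ge\frac1{\sqrt N}\ge2\epsilon .$$

At $\epsilon=1/\sqrt n$, the worst case number of random features is therefore $\sqrt n+O(1)$, while fixed features need more than $n/10$ dimensions.

### 5.2 Smoothing splines

Let $\mu$ be uniform on the circle, and let $K(x,x')=2\sum_{k\ge1}k^{-2s}\cos k(x-x')$ with $s>1/2$. Each eigenvalue $k^{-2s}$ occurs twice. Comparison with an integral gives
$$D_\epsilon=\frac{\pi/s}{\sin(\pi/(2s))}\,\epsilon^{-1/(2s)}+O(1).$$

The targets in (12) are bounded by one when $8\epsilon^2\le\lambda_j\le1/8$. The other eigenvalues contribute $O(1+\epsilon^{1-1/s})$ to $D_\epsilon$. For outputs in $[-1,1]$, the optimal dimension is thus $(1+o(1))D_\epsilon$, and it is $D_\epsilon+O(1)$ when $s\ge1$.

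In contrast, suppose that we keep all frequencies up to $k$, and take the target $\cos((k+1)x)$. The excess risk is at least $\sqrt2(k+1)^{-s}-(k+1)^{-2s}$. The leading eigenfunctions therefore require order $\epsilon^{-1/s}$ dimensions, which is the order of $D_\epsilon^2$.

With order $n^{1/(2s+1)}$ features, Corollary 4.1 gives the minimax rate $n^{-2s/(2s+1)}$. The same number of leading eigenfunctions cannot do better than $n^{-s/(2s+1)}$, even with unlimited data.

### 5.3 Sample covariances and low rank approximation

Theorem 4.1 also applies outside regression. Let $g_1,\dots,g_m\sim N(0,T)$ be independent, with $m\ge3$, and let $S=\sum_ig_ig_i^T$. For $\gamma>0$, let $\lambda(d)$ be the solution of the Marchenko–Pastur equation $D_\lambda+\gamma/\lambda=d$. Then
$$A_{\lambda(m-2)}\preceq E\big[S(S+\gamma I)^{-1}\big]\preceq A_{\lambda(m+2)} . \tag{14}$$

To prove this, append $J$ coordinates of variance $\gamma/J$ to each $g_i$. As $J\to\infty$, the effective dimension increases to $D_\lambda+\gamma/\lambda$. Let $G$ have columns $g_i$. The Gram matrix of the extended vectors converges to $G^TG+\gamma I$, so the block of the projection on the original coordinates converges to
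$$G(G^TG+\gamma I)^{-1}G^T=S(S+\gamma I)^{-1}.$$
Apply Theorem 4.1(a) and bounded convergence. For the upper bound, first take $\lambda<\lambda(m+2)$ and then use continuity.

The case $\gamma=0$ describes the randomized range finder of Halko et al. (2011), which projects a matrix $B$ onto $m$ Gaussian combinations of its columns. Take $T=BB^T$, and suppose that $B$ has rank greater than $m+2$. Since $\mathrm{tr}[T(I-A_\lambda)]=\lambda D_\lambda$,
$$(m+2)\,\lambda(m+2)\le E\|B-PB\|_F^2\le(m-2)\,\lambda(m-2).$$
This determines the expected error of the method, for each such matrix, to within two samples.

## 6 Conclusion

We have shown that the effective dimension is the answer to a counting problem. It is the least expected number of features with which a linear model can compete with the unit ball of a kernel. Gaussian process paths attain this number up to an additive constant without using the input distribution. Conversely, kernels describe the best random linear representation of every bounded class. Randomness is essential, since fixed features can need quadratically more dimensions when the model is misspecified.

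Our bounds count features and not operations, and sampling a Gaussian process can be expensive for a general kernel. When the eigenfunctions are available, the random selection rule of Section 3 gives an explicit optimal space. The lower bounds are proved only for least squares, and only for spaces chosen without the outputs. We do not know whether the additive constant in Theorem 4.1(a) can be reduced from 2 to 1.

## A Limiting arguments

### A.1 Operators of infinite rank

Let $T$ in Theorem 4.1 have infinite rank. Project the Gaussian vectors onto the first $N$ eigenvectors, and denote the corresponding quantities by $P^{(N)}$, $A_\lambda^{(N)}$ and $D_\lambda^{(N)}$. The original vectors are almost surely linearly independent, so $P^{(N)}\to P$ in operator norm almost surely. Also $A_\lambda^{(N)}\to A_\lambda$ and $D_\lambda^{(N)}\uparrow D_\lambda$.

The first assertion of (a) follows by bounded convergence. For the second, take $\lambda'<\lambda$. Then $D_{\lambda'}^{(N)}\ge m+2$ for large $N$, so $EP\preceq A_{\lambda'}$. Now let $\lambda'\uparrow\lambda$.

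In (b), the event is defined by a strict inequality. If it occurs, then the corresponding finite rank event occurs for all large $N$. Fatou's lemma gives the bound.

### A.2 Countable input spaces

We first show that the kernel in Theorem 4.4 can be bounded independently of the number of points. Let $R>0$ be a uniform bound on $C$. On a finite set of inputs, choose $Q\in\mathcal Q$ with $\sup_\mu D_\epsilon(Q^{-1},\mu)\le d'$, where $d'=d+\eta/2$. Choose $\delta\in(0,1)$ so small that $d'/(1-\delta)\le d+\eta$ and $\beta:=(1-\delta)R^2/\delta\ge\epsilon$.

Following Kiefer and Wolfowitz (1960), let $M_0=\mathrm{diag}(\mu_0)$ maximize $\log\det(M+\beta Q)$ over all input distributions. The first order condition gives, for every $x$,
$$\big[(M_0+\beta Q)^{-1}\big]_{xx}\le\mathrm{tr}\big[M_0(M_0+\beta Q)^{-1}\big]=D_\beta(Q^{-1},\mu_0)\le d' .$$
The matrix
$$Q'=(1-\delta)Q+\frac{\delta}{R^2}M_0=\frac{\delta}{R^2}(M_0+\beta Q)$$
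belongs to $\mathcal Q$. Its inverse has diagonal entries at most $R^2d'/\delta$. Since $Q'\succeq(1-\delta)Q$, the effective dimension of this inverse at scale $\epsilon$ is at most $d'/(1-\delta)$ under every $\mu$.

Now exhaust the countable input space by finite sets. The kernels just constructed are uniformly bounded, so a subsequence converges pointwise to a bounded positive kernel $K$. The condition $p\in B_K$ is equivalent to positivity of the kernel $K(x,x')-p(x)p(x')$, and is therefore preserved in the limit. So is the bound $D_\epsilon(K,\mu)\le d+\eta$ for finitely supported $\mu$.

For general $\mu$, the covariance operators $E_x[K(x,\cdot)\otimes K(x,\cdot)]$ on $H$ of its normalized finite truncations converge in trace norm. These operators have the same positive eigenvalues as the corresponding integral operators. Hence the bound extends to $\mu$.
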